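# Minimax Efficiency of Rice's Bandwidth Extrapolation at Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Rice's boundary modification removes bias by extrapolating kernel estimates computed at several bandwidths. It is usually ranked just below local polynomial fitting. We ask whether it can do better. We estimate the $\nu$th derivative at the endpoint of a half-line, in Gaussian white noise, when the derivative of order $p+1$ is bounded. The method uses $p+1$ bandwidths and a nonnegative kernel. For $p\le2$ it cannot beat the degree $p$ fit with triangular weight. It ties only with the kernel $(1-t)_+^{p+1}$, in the limit of equal bandwidths. For every $p\ge3$ it can beat that fit, for all $\nu\le p$ at once. For nonincreasing kernels the threshold is $p\ge4$. We also construct nonincreasing kernels for which, as $p\to\infty$ with $\nu$ fixed, the method is asymptotically minimax among all estimators. In this limit the triangular fit needs $(\pi e/8)^{2\nu+1}$ times as much data.

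## 1 Introduction

A kernel smoother needs a correction near the edge of its data. Gasser and Müller (1979) and Müller (1991) change the kernel there. Local polynomial fitting makes the change by itself (Fan and Gijbels, 1992). Rice (1984) keeps the kernel and combines estimates at two bandwidths so that their leading biases cancel. This is the generalized jackknife of Schucany and Sommers (1977). It was studied further, along with its limit as the bandwidths merge, by Jones (1993) and Jones and Foster (1993).

Cheng, Fan and Marron (1993) take the local polynomial fit with triangular weight as the standard at an endpoint, and compute its risk for every degree and derivative. Against the local linear fit, they find Rice's method 97.8% efficient with the Gaussian kernel and 95.2% efficient with the Epanechnikov kernel. They leave open the best choice of kernel and bandwidth ratio (their Section 5), and whether the method stays efficient for derivatives (their Remark 7.2).

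Both questions concern how close Rice's method can come to the standard. Here we ask whether it can pass the standard. The answer depends on the degree $p$. Up to $p=2$ the best version of Rice's method is exactly the triangular fit. From $p=3$ on it is strictly better. As $p$ grows it becomes minimax, which the triangular fit does not.

Section 2 defines the method for all degrees and derivatives, and settles the choice of bandwidth ratios. Section 3 finds the threshold in $p$. Section 4 treats high degrees, and Section 5 treats familiar kernels. Proofs are in the appendix.

The closest work on optimality is the following. Sidorenko and Riedel (2018) derive optimal boundary kernels and weightings on a prescribed support. Armstrong and Kolesár (2020) give the worst-case bias of local polynomial fits and tabulate their efficiencies for $p\le2$. Gao (2018) finds the minimax linear estimator of the endpoint value for $p=1$ in our smoothness class, and it is slightly better than the triangular fit. So it is known that some linear estimators improve on that fit. We determine when extrapolation from a nonnegative kernel does so, and show that at high degree nothing more is needed. Our lower bound rests on an inequality of Kalyabin (2004). Our construction squares the impulse response of the filter of Butterworth (1930).

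## 2 Extrapolation in the Bandwidth

We observe
$$dY(t)=m(t)\,dt+\sigma\,dW(t),\qquad t\ge0. \tag{1}$$
This is the usual limit model for regression with uniform design, with $\sigma^2$ inversely proportional to the sample size. All our statements concern (1). Fix integers $0\le\nu\le p$ and put $k=p+1$. We estimate $m^{(\nu)}(0)$ over the Hölder class
$$\mathcal H_k=\{m:\ m^{(p)}\text{ is Lipschitz on }[0,\infty)\text{ with constant }C\}.$$

Let $\mathcal X$ be the space of functions $f$ on $(0,\infty)$ with $\int f^2<\infty$ and $\int(1+t^k)|f|<\infty$. Suppose $L\in\mathcal X$ satisfies $\int t^jL=\nu!\,\delta_{j\nu}$ for $0\le j\le p$. The estimator $h^{-\nu-1}\int L(t/h)\,dY(t)$ has maximum mean squared error
$$C^2B^2h^{2(k-\nu)}+\sigma^2Vh^{-2\nu-1}.$$
Here $V=\int L^2$, and $B$ is the maximum absolute bias when $C=h=1$. Put $s=(2\nu+1)/(2k+1)$ and $r=1-s$. With the best $h$, the risk is
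$$R(L)=r^{-r}s^{-s}C^{2s}\sigma^{2r}J(L)^r,\qquad J(L)=VB^{(2\nu+1)/(k-\nu)}. \tag{2}$$

Let $L_0$ be the equivalent kernel of the degree $p$ fit with weight $(1-t)_+$. On the sample size scale, the efficiency of $L$ relative to this fit is
$$\operatorname{Eff}(L)=J(L_0)/J(L).$$

A *pilot kernel* is a nonzero $K\ge0$ in $\mathcal X$. Write $\mu_j=\int t^jK$ and $\hat m_h=h^{-1}\int K(t/h)\,dY(t)$. If $m$ is a polynomial of degree $p$, then $E\hat m_h=\sum_j m^{(j)}(0)\mu_jh^j/j!$. Thus $\mu_\nu m^{(\nu)}(0)$ can be estimated by interpolating $\hat m_h$ in $h$ and differentiating $\nu$ times at $h=0$. To describe this, put
$$Df=tf',\qquad D^*f=-(tf)',\qquad q(z)=\prod_{0\le j\le p,\ j\ne\nu}\frac{z-j}{\nu-j}.$$

**Definition 1** *The Rice rule with pilot $K$ and distinct ratios $0<x_1<\dots<x_k$ has the kernel*
$$L(t)=\frac{\nu!}{\mu_\nu}\sum_{i=1}^k\frac{c_i}{x_i}K\Big(\frac t{x_i}\Big),\qquad\text{where }\sum_i c_ix_i^j=\delta_{j\nu}\quad(0\le j\le p). \tag{3}$$
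*If $(D^*)^jK\in\mathcal X$ for $j\le p$, the confluent Rice rule has the kernel*
$$L=\frac{\nu!}{\mu_\nu}\,q(D^*)K. \tag{4}$$

For $p=1$ and $\nu=0$, (3) is Rice's estimator at the endpoint. The confluent rule has all ratios equal to 1: it replaces the interpolating polynomial of $h\mapsto\hat m_h$ by the Taylor polynomial. For $p=0$ the two kinds of rule agree.

**Lemma 1** *A confluent rule has*
$$B=\frac{\mu_k}{(k-\nu)!\,\mu_\nu}=\frac1{k!}\Big|\int t^kL\Big|. \tag{5}$$
*For the pilot $K_0(t)=(1-t)_+^{k}$, its kernel is $L_0$, for every $\nu$.*

Lemma 1 and equation (35) of Cheng, Fan and Marron (1993) give the constants of the triangular fit:
$$B_0=\frac{k!\,(k+\nu+1)!}{\nu!\,(k-\nu)!\,(2k+1)!},\qquad V_0=\frac{2(k+\nu+1)\,(k+\nu)!^2}{(2\nu+1)(2k+1)\,\nu!^2\,(p-\nu)!^2}. \tag{6}$$

**Theorem 1** *(i) Every Rice rule with distinct ratios has the same kernel $L$ as some confluent rule. If the pilot of the first rule is nonincreasing, so is that of the second.*

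*(ii) If $K$ is the pilot of a confluent rule, the efficiency of (3) tends to that of (4) as all ratios tend to 1.*

So when the pilot may be chosen freely, nothing is gained by ratios other than 1.

**Remark 2.1.** By (5) and Theorem 1, the worst-case bias of any Rice rule is its ordinary leading bias constant. Hence $J$ is also the classical asymptotic mean squared error criterion, and $R(L_0)$ is the constant $\theta_{\nu,p}$ of Cheng, Fan and Marron. They state their minimax theorems for a larger class, defined by a bound on the Taylor remainder. Over that class the worst-case bias involves $\int t^k|L|$ instead of $|\int t^kL|$ (Armstrong and Kolesár, 2020). We make no claim about that class.

## 3 Rules of a Fixed Degree

For low degrees the kernel $K_0$ cannot be improved.

**Theorem 2** *Suppose that $p\le2$, or that $p=3$ and only nonincreasing pilots are allowed. Then, for each $\nu\le p$, every Rice rule has $\operatorname{Eff}\le1$. A confluent rule attains equality if and only if its pilot is $aK_0(t/h)$ for some $a,h>0$. If $p\ge1$, no rule with distinct ratios attains equality.*

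In particular, the best choice in Rice's original problem is the kernel $(1-|t|)_+^2$ with bandwidth ratio 1. The range of degrees in Theorem 2 is exact.

**Theorem 3** *For every $p\ge3$ there is a compactly supported pilot whose confluent rule has $\operatorname{Eff}>1$ for all $\nu=0,\dots,p$. For $p\ge4$ the pilot can be chosen nonincreasing.*

By Theorem 1(ii), the same pilot also beats the triangular fit with distinct ratios close to 1.

**Remark 3.1.** The first variation of $J$ at $K_0$ involves the derivatives of the perturbation at $t=1$ up to order $p-2$. Nonnegativity fixes the sign of the derivative of order 0, and monotonicity that of order 1. The next derivative is free, which explains both thresholds. A similar failure of smooth contact is known in optimal control with third order state constraints (Robbins, 1980).

**Remark 3.2.** We do not identify the best pilot, or the size of the gain, for a given $p\ge3$. The gain may be very small at low degrees. Its limit is found next.

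## 4 Minimax Efficiency at High Degree

For $p\ge3$ put $N=\lfloor(k-\sqrt k)/2\rfloor$ and $d=k+3-2N$. Define
$$\lambda_a=\frac12\exp\frac{i\pi(2a+N-1)}{2N},\qquad b(z)=\prod_{a=1}^N(z-\lambda_a),\qquad g(t)=\sum_{a=1}^N\frac{e^{\lambda_at}}{b'(\lambda_a)}.$$
The $\lambda_a$ lie in the open left half-plane and are symmetric about the real axis. The real function $g$ has Laplace transform $1/b$; it is the Butterworth impulse response. Put
$$H_0=\binom{2N-2}{N-1}^{-1}g^2,\qquad H(t)=\int_0^tH_0(t-u)\frac{u^{d-1}e^{-u}}{(d-1)!}\,du,$$
$$K_*(t)=(k+1)!\int_t^\infty H(u)\,u^{-k-1}\,du. \tag{7}$$
The function $H$ is a nonnegative, exponentially decaying exponential polynomial, with a zero of order $k+1$ at the origin. Hence $K_*$ is nonnegative, nonincreasing and smooth on $[0,\infty)$, and it decays exponentially with all its derivatives. It depends on $p$ but not on $\nu$.

Let $L_*$ be the kernel of the confluent rule with pilot $K_*$. Let $R^*$ be the minimax mean squared error over $\mathcal H_k$ among all estimators, linear or not.

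**Theorem 4** *Fix $\nu$ and let $p\to\infty$. Uniformly in $C$ and $\sigma$,*
$$R(L_*)\sim R^*\sim C^{2s}\sigma^{2r}\,\frac{(2k/\pi)^{2\nu+1}}{(2\nu+1)\,\nu!^2}.$$
*Moreover, both $\operatorname{Eff}(L_*)$ and the supremum of $\operatorname{Eff}$ over all Rice rules converge to $(\pi e/8)^{2\nu+1}$.*

The limit is about 1.067 for the function, 1.216 for its first derivative and 1.386 for its second.

## 5 Relative Efficiency with Familiar Kernels

The pilots $K_0$ and $K_*$ change with $p$. When the pilot is held fixed, the spacing of the bandwidths matters greatly.

**Theorem 5** *Let $\nu=0$ and $p\to\infty$.*

*(i) The confluent rule with the Gaussian pilot has $\operatorname{Eff}\le2^{-p}p^{O(1)}$.*

*(ii) Let $K$ be a bounded nonincreasing density on $[0,1]$, and use the Chebyshev ratios $x_i=\sin^2(i\pi/2k)$, $1\le i\le k$. Then*
$$\liminf\operatorname{Eff}\ge3\Big(\int t^{-1/2}K\Big)^{-2}.$$
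*For the uniform density, $\operatorname{Eff}\to3/4$.*

Thus the Gaussian rule that is 97.8% efficient at $p=1$ collapses at high degree. Plain averages over suitably spaced windows do not.

## APPENDIX

### I. Proof of Lemma 1

Suppose $u$ and $D^*u$ belong to $\mathcal X$, and $f$ and $Df$ are $O(1+t^k)$. Then $\int f\,D^*u=\int u\,Df$, as one sees by inserting a smooth cutoff in $\log t$. In particular, (4) satisfies the moment conditions. We also use the identity $\prod_{j=0}^p(D-j)f=t^kf^{(k)}$.

Let $\rho$ be $m$ minus its Taylor polynomial of degree $p$ at zero, and put $w=\prod_{j\ne\nu}(D-j)\rho$. Then $w=O(t^k)$ and $(D-\nu)w=t^km^{(k)}$. Therefore
$$w(t)=t^\nu\int_0^tv^{k-\nu-1}m^{(k)}(v)\,dv.$$
The bias is $\pm\int Kw\big/\big((p-\nu)!\,\mu_\nu\big)$. Since $K\ge0$, its absolute value is largest when $m^{(k)}\equiv C$. This gives (5).

For $K=K_0$, the kernel (4) vanishes on $[1,\infty)$. On $[0,1]$ it is $1-t$ times a polynomial of degree at most $p$. The moment conditions determine such a function uniquely, so it is $L_0$. ∎

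### II. Proof of Theorem 1

Let $p\ge1$, and list $\{0,\dots,p\}\setminus\{\nu\}$ as $j_1,\dots,j_p$. For a finite measure $M$ with compact support in $(0,\infty)$, put
$$K\star M(t)=\int x^{-1}K(t/x)\,dM(x).$$
Then $D^*(K\star M)=K\star D^*M$.

We use the standard construction of a Chebyshevian B-spline (Karlin, 1968). Start from $M_0=\sum c_i\delta_{x_i}$ and define densities
$$M_l(x)=x^{-j_l-1}\int_{(x,\infty)}u^{j_l}\,dM_{l-1}(u),\qquad 1\le l\le p.$$
Then $(D^*-j_l)M_l=M_{l-1}$. By induction, $M_l$ is supported in $[x_1,x_k]$, annihilates $x^{j_{l+1}},\dots,x^{j_p}$, and has a nonzero $\nu$th moment.

Up to a factor of constant sign, $M_{l-1}$ is the derivative of the compactly supported function $x^{j_l+1}M_l$. So it has at least one more sign change than $M_l$. Since $M_0$ has at most $p$ sign changes, $M_p$ has none.

Let $M$ be the multiple of $M_p$ with $q(D^*)M=M_0$. Then $\int x^\nu dM=1$, so $M\ge0$. The distributions $(D^*)^jM$, $j\le p$, are finite measures. Hence $K\star M$ is the pilot of a confluent rule. It has the same $\nu$th moment as $K$, and $q(D^*)(K\star M)=K\star M_0$. It is nonincreasing if $K$ is. This proves (i).

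In (ii), the kernel (3) equals $L\star M$, where $L$ is given by (4). As the ratios tend to 1, the positive measure $M$ concentrates at 1 and its mass tends to 1. Thus $V$ converges, by continuity of dilation in $L^2$, and $B$ converges by (5). ∎

### III. Proof of Theorems 2 and 3

Put $S=\prod_{l=1}^p(D^*-j_l)$. Replacing $K$ by $aK(t/h)$ does not change $J$, so we may assume that $K$ and $K_0$ have the same $\mu_\nu$ and $\mu_k$. By (5), the confluent rule then has
$$\operatorname{Eff}=\|SK_0\|_2^2\big/\|SK\|_2^2 .$$

*The first variation.* Let $F_0$ be the polynomial that equals $-SK_0$ on $[0,1]$. Each $D^*-j$ multiplies $t^k$ by $-(k+1+j)$. So $F_0$ has degree $k$ and a positive leading coefficient.

Since $(D^*-j)u=-t^{-j}(t^{j+1}u)'$, Rolle's theorem gives one additional zero in $(0,1)$ at each of the $p$ steps. Therefore the zeros of $F_0$ are the point 1 and $p$ distinct points $t_1,\dots,t_p$ of $(0,1)$.

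Put $F_l=(D-j_l)F_{l-1}$ for $1\le l\le p$. By Rolle's theorem, $F_l$ has at least $k-l$ zeros in $(0,1)$. It has at most $k+1-l$ nonzero coefficients, so by Descartes' rule it has no other positive zeros. Its leading coefficient is positive. Hence
$$F_0\ge0\quad\text{and}\quad F_l>0\quad(1\le l\le p)\qquad\text{on }[1,\infty). \tag{8}$$
Also, $F_p$ is a linear combination of $t^\nu$ and $t^k$.

Let $\Delta=K-K_0$. Then $\int_0^\infty F_0\,S\Delta=\int_0^\infty F_p\Delta=0$. Since $K_0$ vanishes on $[1,\infty)$, it follows that
$$\|SK\|_2^2-\|SK_0\|_2^2=2\Lambda(K)+\|S\Delta\|_2^2,\qquad\Lambda(K)=\int_1^\infty F_0\,SK. \tag{9}$$
Now apply $p$ times the formula
$$\int_1^\infty f\,(D^*-j)u=f(1)u(1)+\int_1^\infty u\,(D-j)f .$$
As $F_0(1)=0$, we obtain
$$\Lambda(K)=\sum_{l=1}^{p-1}F_l(1)\Big[\prod_{n=l+2}^p(D^*-j_n)K\Big](1)+\int_1^\infty F_pK. \tag{10}$$

*Proof of Theorem 2.* For $p\le1$ the sum in (10) is empty, and for $p=2$ it equals $F_1(1)K(1)$. So $\Lambda(K)\ge0$ by (8).

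For $p=3$ we have $F_1(1)=F_0'(1)$ and $F_2(1)=F_0''(1)+(1-j_1-j_2)F_0'(1)$. Also $j_1+j_2+j_3=6-\nu$. The sum in (10) is therefore
$$-F_0'(1)K'(1)+\big[F_0''(1)-(6-\nu)F_0'(1)\big]K(1).$$
The bracket is positive, because $F_0''(1)/F_0'(1)=2\sum_{a=1}^3(1-t_a)^{-1}>6$. So again $\Lambda(K)\ge0$ when $K$ is nonincreasing.

By (9), $\operatorname{Eff}\le1$. Equality forces $S\Delta=0$. Then $\Delta$ is a combination of the functions $t^{-j_l-1}$, and it must vanish because it lies in $\mathcal X$. Theorem 1(i) extends the inequality to distinct ratios.

Suppose that $p\ge1$ and that a rule with distinct ratios attains equality. Its kernel is then a rescaling of $L_0$. The Mellin transform $\int t^zL_0$ is a multiple of $q(z)/\big((z+1)\cdots(z+k+1)\big)$, which has only real zeros.

On the other hand, in the strip $-1/2<\operatorname{Re}z<k$, the Mellin transform of (3) contains the factor $G(z)=\sum_lc_lx_l^z$. Here $G(j_1)=0$ and $G\not\equiv0$. Simultaneous approximation gives $\tau_n\to\infty$ with $x_l^{i\tau_n}\to1$ for all $l$. Then $G(z+i\tau_n)\to G(z)$ locally uniformly. By Hurwitz's theorem, $G$ has nonreal zeros in the strip, which is a contradiction. ∎

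*Proof of Theorem 3.* Choose a smooth $\psi\ge0$ on the line with
$$(-1)^p\psi^{(p-2)}(0)<0.$$
For $p\ge3$ it can have compact support. For $p\ge4$ it can instead be nonincreasing, constant near $-\infty$ and zero near $+\infty$. Put $\Delta_1(t)=\psi((t-1)/\varepsilon)$. By (10),
$$\Lambda(\Delta_1)=(-1)^pF_1(1)\,\psi^{(p-2)}(0)\,\varepsilon^{2-p}+O(\varepsilon^{3-p}).$$
Fix $\varepsilon$ so small that this is negative for every $\nu=0,\dots,p$.

Next choose a smooth $\Delta_2$ with compact support in $(0,1)$ so that $\Delta_1+\Delta_2$ has zero moments of orders $0,\dots,k$. Put $K=K_0+\delta(\Delta_1+\Delta_2)$. On the support of $\Delta_2$, both $K_0$ and $-K_0'$ are bounded below by a positive constant. So for small $\delta>0$ the function $K$ is nonnegative, and it is nonincreasing if $\psi$ is. The right side of (9) is $2\delta\Lambda(\Delta_1)+O(\delta^2)$, which is negative for all $\nu$ when $\delta$ is small. ∎

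### IV. Proof of Theorem 4

Throughout, $\nu$ is fixed, $T=2k/\pi$, and a hat denotes the Laplace transform. Put
$$\Theta_0(y)=y^{1-2N}\hat H_0(1/y),\qquad\Theta(y)=y^{-k-2}\hat H(1/y)=\Theta_0(y)(1+y)^{-d}.$$
These are rational functions. They equal 1 at the origin and have no poles in $\operatorname{Re}y\ge0$.

*Step 1: a bound for $\Theta$.* We have $b(z)b(-z)=4^{-N}+(-z^2)^N$. By Plancherel's theorem,
$$\int g^2=\frac1{2\pi}\int\frac{d\omega}{4^{-N}+\omega^{2N}}\le4^{N-1}.$$
Since $\binom{2N-2}{N-1}\ge4^{N-1}/(2N)$, it follows that
$$|\hat H_0(i\omega)|\le\hat H_0(0)\le2N. \tag{11}$$

Now let $\omega>0$ and $\omega^{2N}\ge2$. The transform of $g^2$ at $i\omega$ is $\sum_a1/\big(b'(\lambda_a)b(i\omega-\lambda_a)\big)$. This is the sum of the residues of $1/\big(b(z)b(i\omega-z)\big)$ below the line $\operatorname{Im}z=\omega/2$. On that line $i\omega-z=-\bar z$, so
$$|b(z)b(i\omega-z)|=|b(z)b(-z)|\ge|z|^{2N}/2.$$
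Using $\int(1+x^2)^{-N}dx=\pi4^{1-N}\binom{2N-2}{N-1}$, we get
$$|\hat H_0(i\omega)|\le\binom{2N-2}{N-1}^{-1}\frac1\pi\int_{-\infty}^\infty\frac{dx}{(x^2+\omega^2/4)^N}=2\,\omega^{1-2N}.$$
Together with (11), this shows that for real $v$,
$$|\Theta_0(iv)|\le2\quad(|v|\le1/2),\qquad|\Theta_0(iv)|\le4N\min(1,|v|^{1-2N})\quad(\text{all }v).$$

In the right half-plane write $y=2\sinh\zeta$, with $\operatorname{Re}\zeta\ge0$ and $|\operatorname{Im}\zeta|\le\pi/2$. At $y=iv$ we have $|e^\zeta|\le\max(1,|v|)$. Hence on the imaginary axis
$$|\Theta(y)e^{(2N-1)\zeta}|\le\max\big(2,\ 4N(4/5)^{d/2}\big).$$
The right side equals 2 for large $k$, since $d\ge\sqrt k$. The function on the left tends to zero at infinity, so the maximum principle extends the bound to the half-plane.

Also $|e^\zeta|\ge1+\sinh\operatorname{Re}\zeta\ge1+\operatorname{Re}y/2$. Therefore, for each fixed $n$ and all large $k$,
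$$|\Theta(w/T)|\le2\Big(1+\frac{\operatorname{Re}w}{2T}\Big)^{1-2N}\le C_n(1+\operatorname{Re}w)^{-n},\qquad\operatorname{Re}w\ge0. \tag{12}$$
The last step uses Bernoulli's inequality and the fact that $N/T$ has a positive limit.

*Step 2: the limit of $\Theta$.* By the Hermite–Genocchi formula, $g(t)=t^{N-1}Ee^{tZ}/(N-1)!$. Here $Z=\sum_aU_a\lambda_a$, with $(U_a)$ uniform on the simplex. If $Z'$ is an independent copy of $Z$, then
$$\Theta_0(y)=E\big(1-y(Z+Z')\big)^{1-2N},\qquad|y|<1.$$
We have $|Z|\le1/2$ and $E|Z-EZ|^2\le1/(4N+4)$, while
$$EZ=-\frac1{2N\sin(\pi/2N)}\to-\frac1\pi.$$
Since $2N/k\to1$ and $d/k\to0$, bounded convergence gives
$$\Theta(w/T)\to e^{-w}. \tag{13}$$

*Step 3: the transform of $L_*$.* Let $\mu_j$ now denote the moments of $K_*$. For $y>0$ put
$$\Phi(y)=\frac1{k!}\int_0^\infty K_*(yu)u^ke^{-u}\,du.$$
By (7), $\Phi'=-(k+1)\Theta$, and $\Phi(\infty)=0$. By Fubini's theorem,
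$$\int_0^\infty v^\nu\Phi(v)\,dv=\frac1c,\qquad c=\frac{k!}{(p-\nu)!\,\mu_\nu}.$$

The adjoint of the identity in part I is $\prod_{j=0}^p(D^*-j)u=(-1)^k(t^ku)^{(k)}$. So (4) gives
$$(D^*-\nu)L_*=(-1)^{\nu+1}\frac c{k!}\,(t^kK_*)^{(k)}.$$
Taking Laplace transforms,
$$z\hat L_*'(z)-\nu\hat L_*(z)=(-1)^{\nu+1}c\,\Phi(1/z)/z.$$
Since $\hat L_*(+\infty)=0$, the solution is
$$\hat L_*(1/y)=(-y)^{-\nu}c\int_0^yv^\nu\Phi(v)\,dv=(-y)^{-\nu}\frac{I(Ty)}{I(\infty)}, \tag{14}$$
where
$$I(w)=\int_0^wv^\nu\Psi(v)\,dv,\qquad\Psi(w)=\int_0^\infty\Theta\Big(\frac{w+x}T\Big)dx.$$
By analytic continuation, (14) holds for all $y\ne0$ with $\operatorname{Re}y\ge0$.

*Step 4: the upper bound.* By (12) and (13), $\Psi(w)\to e^{-w}$, and $\Psi$ is bounded by a constant times any fixed negative power of $1+\operatorname{Re}w$, uniformly in large $k$. Thus $I(\infty)\to\nu!$, and for real $v\neq0$,
$$\frac{I(iv)}{(iv)^{\nu+1}}\to\int_0^1x^\nu e^{-ivx}\,dx.$$
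The left side is uniformly bounded for $|v|\le1$. For $|v|>1$, Cauchy's theorem gives
$$I(iv)=I(\infty)-\int_0^\infty(x+iv)^\nu\Psi(x+iv)\,dx=O(|v|^\nu),$$
uniformly in large $k$. Plancherel's theorem and dominated convergence now yield
$$V=\frac{T^{2\nu+1}}{2\pi I(\infty)^2}\int_{-\infty}^\infty\frac{|I(iv)|^2}{v^{2\nu+2}}\,dv\sim\frac{T^{2\nu+1}}{(2\nu+1)\,\nu!^2}.$$
Call the last expression $J_\infty$.

For the bias, $\mu_k=k!\,\hat H_0(0)$ and $1/c=(k+1)T^{-\nu-2}I(\infty)$. By (5) and (11),
$$B=c\,\hat H_0(0)/(k-\nu)=O(k^{\nu+1}).$$
Hence $J(L_*)\le(1+o(1))J_\infty$. Since $r^{-r}s^{-s}\to1$ and $J_\infty^r\sim J_\infty$, we obtain
$$R(L_*)\le(1+o(1))\,C^{2s}\sigma^{2r}J_\infty. \tag{15}$$

*Step 5: the lower bound.* Kalyabin (2004) proved that, for $0\le j<k$, the best constant in
$$|f^{(j)}(0)|\le A_{k,j}\Big(\int_0^\infty \big[f^2+(f^{(k)})^2\big]\Big)^{1/2}$$
is
$$A_{k,j}=\Big(\sin\frac{\pi(2j+1)}{2k}\Big)^{-1/2}\prod_{l=1}^j\cot\frac{\pi l}{2k}.$$
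In particular $A_{k,\nu}^2\sim J_\infty$ and $A_{k,\nu+1}=O(kA_{k,\nu})$.

Take $f$ with $\int[f^2+(f^{(k)})^2]=1$ and $f^{(\nu)}(0)=A_{k,\nu}$. Applying the inequality to translates of $f$ gives $\sup|f^{(\nu+1)}|\le A_{k,\nu+1}$. Therefore $f_1(t)=k^2\int_0^{1/k^2}f(t+u)\,du$ satisfies
$$\|f_1\|_2\le1,\qquad\|f_1^{(k)}\|_\infty\le k,\qquad f_1^{(\nu)}(0)\sim A_{k,\nu}.$$

Define $h$ by $h^{k+1/2}=k^2\sigma/C$. The functions $\alpha f_1(t/h)$ with $|\alpha|\le\alpha_0=k\sigma/\sqrt h$ belong to $\mathcal H_k$. In this submodel the Fisher information for $\alpha$ is at most $h/\sigma^2$. Apply the van Trees inequality (Gill and Levit, 1995) with the squared cosine prior on $[-\alpha_0,\alpha_0]$, whose information is $\pi^2/\alpha_0^2$. It gives
$$R^*\ge\frac{h^{-2\nu}f_1^{(\nu)}(0)^2}{h/\sigma^2+\pi^2/\alpha_0^2}\sim\sigma^2h^{-2\nu-1}J_\infty\sim C^{2s}\sigma^{2r}J_\infty.$$
With (15), this proves the first assertion.

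By (2), it follows that $J(L_*)\sim J_\infty$, and that $J(L)\ge(1-o(1))J_\infty$ uniformly over all kernels $L$. Finally, (6) and Stirling's formula give
$$V_0\sim\frac{k^{4\nu+2}}{(2\nu+1)\,\nu!^2},\qquad B_0^{1/(k-\nu)}\sim\frac e{4k}.$$
Hence $J(L_0)/J_\infty\to(\pi e/8)^{2\nu+1}$. ∎

### V. Proof of Theorem 5

For $\nu=0$, the last display gives $J(L_0)\sim ek/4$.

(i) The half-normal density has Mellin transform $\tilde K(z)=2^{z/2}\Gamma((z+1)/2)/\sqrt\pi$. By Plancherel's theorem for this transform,
$$V=\frac1{2\pi}\int|q\tilde K|^2(-\tfrac12+i\omega)\,d\omega.$$
For $p\le\omega\le p+1$ we have $|\tilde K|^2\ge e^{-\pi p/2}p^{-O(1)}$ and
$$|q|^2\ge\prod_{j=1}^p(1+p^2/j^2)\ge2^pe^{\pi p/2}p^{-O(1)}.$$
The second bound uses $\int_0^1\log(1+x^{-2})\,dx=\log2+\pi/2$. So $V\ge2^pp^{-O(1)}$. By (5), $B^{1/k}$ is at least a constant times $1/k$, and (i) follows.

(ii) First let $K$ be uniform. The weights for extrapolation from the Chebyshev ratios are $c_i=2(-1)^{i-1}$ for $i<k$, and $c_k=(-1)^{k-1}$. Interpolating $1/x$ shows that $\sum c_i/x_i=\sum1/x_i$, and this sum equals $(2k^2+1)/3$. Hence
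$$V=\sum_{i,l}\frac{c_ic_l}{\max(x_i,x_l)}=2\sum_i\frac{c_i}{x_i}-1=\frac{4k^2-1}3,\qquad B=\frac{\prod x_i}{(k+1)!}=\frac{k\,4^{1-k}}{(k+1)!}.$$
Thus $J\sim ek/3$ and $\operatorname{Eff}\to3/4$.

A general $K$ equals $1_{[0,1]}\star P$ for the probability measure $dP=-x\,dK(x)$ on $(0,1]$. Compared with the uniform pilot, $B$ is multiplied by $\int x^kdP\le1$. By Minkowski's inequality, $V^{1/2}$ is multiplied by at most $\int x^{-1/2}dP=\frac12\int t^{-1/2}K$. This gives the stated bound. ∎
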